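# Saddle points and the Riemannian symmetric rank-one trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric rank-one (SR1) update is used in trust-region methods because it can represent negative curvature. We determine whether this keeps the method away from saddle points, in $\mathbb{R}^d$ and on Riemannian manifolds, when the subproblems are solved exactly. The answer depends on the safeguard that skips updates with a small denominator. For any initial data and almost every coercive objective function, the iterates converge, and the limit is a local minimizer unless infinitely many updates are skipped at iterations that reduce the radius. This exception is real: started from the identity matrix, the classical method converges to a nondegenerate saddle point for an open set of objective functions and initial points in $\mathbb{R}^4$. If skipping is replaced by the Powell symmetric Broyden update, then for almost every objective function the iterates converge q-superlinearly to a local minimizer and the matrices converge to the Hessian. No assumption is made on the generated steps or matrices.

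**Key words:** Riemannian optimization; symmetric rank-one update; trust region; saddle point avoidance; prevalence

**2020 Mathematics Subject Classification:** 65K05, 90C26, 90C53

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $f$ is a smooth function on a $d$-dimensional Riemannian manifold $\mathcal M$. We ask what kind of stationary point a quasi-Newton method for (1) finds. A stationary point at which the Hessian has a negative eigenvalue is called a *saddle point*.

Trust-region methods with exact Hessians and exact subproblem solutions converge to second-order stationary points [MS83, CGT00]. When the Hessian is unavailable, the usual substitute is the symmetric rank-one (SR1) update, whose matrices may be indefinite [NW06, §6.2]. The existing theory does not say whether this freedom has the intended effect. Byrd, Khalfan and Schnabel [BKS96] proved $(d+1)$-step q-superlinear convergence of the SR1 trust-region method. Huang, Absil and Gallivan [HAG15] introduced its Riemannian version, RTR-SR1, and obtained the same rate. Both local analyses *assume* that the limit is a minimizer, that the matrices are bounded, and that no update is skipped. Conn, Gould and Toint [CGT91] showed that the SR1 matrices tend to the Hessian if the steps are uniformly linearly independent, a property that often fails in experiments [KBS93]. Powell [Pow70] enforced such independence, for what is now called the Powell symmetric Broyden (PSB) update, by inserting special steps.

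More is known about methods that do not build a Hessian approximation. Gradient descent with a small constant step avoids saddle points from almost every initial point [LPP+19]. Muşat and Boumal [MB25] obtained this conclusion, also on manifolds, for a line search modified so that the step size stabilizes. Dragomir et al. [DJSB26] made a trust-region method escape saddle points by randomizing an inner solver that uses Hessian-vector products. The center-stable manifold argument of [LPP+19, MB25] does not apply to RTR-SR1. Its iteration map is discontinuous, and it is singular at stationary points, where the update takes the form $0/0$. To our knowledge, saddle avoidance has not been established for a secant method without assuming or enforcing a condition on its steps or matrices.

We prove three results. "Almost every" is meant in the sense of prevalence [HSY92], made precise in Section 2.2.

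1. For almost every $f$, RTR-SR1 converges to a stationary point. If that point is a saddle point, then the radius tends to zero and infinitely many updates are skipped (Theorem 3.11).
2. The exception cannot be removed. For every skipping threshold $\nu\in(0,1)$, the Euclidean method with $\mathcal B_0=I$ converges to a nondegenerate saddle point for an open set of pairs $(f,x_0)$ (Theorem 4.2).
3. If a PSB update is made in place of each skip, then for almost every $f$ the method converges q-superlinearly to a local minimizer and recovers the Hessian (Corollary 3.12). This variant is deterministic and uses one function and gradient evaluation per iteration.

Section 2 presents the algorithm. Section 3 contains the convergence analysis, and Section 4 constructs the attracting saddle point. Section 5 discusses the scope of the results.

## 2 The method and its safeguards

We use the standard notions of [AMS08]. The manifold $\mathcal M$ is connected, with metric $\langle\cdot,\cdot\rangle$, and $a^\flat=\langle a,\cdot\rangle$. It carries a smooth retraction $R$ and an associated smooth isometric vector transport $\mathcal T_s:\mathrm T_x\mathcal M\to\mathrm T_{R_x(s)}\mathcal M$. In the Euclidean case, $R_x(s)=x+s$ and $\mathcal T_s=I$.

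---

**Algorithm 1** RTR-SR1 with a choice of safeguard

**Input:** $x_0\in\mathcal M$; a symmetric operator $\mathcal B_0$ on $\mathrm T_{x_0}\mathcal M$; $0<\Delta_0\le\bar\Delta<\infty$; $\nu\in(0,1]$; $c\in(0,0.1)$; $0<\tau_1<1<\tau_2$.

For $k=0,1,\dots$:

1. Set $g_k=\operatorname{grad}f(x_k)$ and stop if $g_k=0$. Let $s_k$ be a global solution of
$$\min_{\|s\|\le\Delta_k} m_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,\mathcal B_ks\rangle. \tag{2}$$
2. Set $\rho_k=\big(f(R_{x_k}(s_k))-f(x_k)\big)/m_k(s_k)$, $\;y_k=\mathcal T_{s_k}^{-1}\operatorname{grad}f(R_{x_k}(s_k))-g_k$, and $r_k=y_k-\mathcal B_ks_k$.
3. If
$$|\langle r_k,s_k\rangle|\ge\nu\|r_k\|\|s_k\|, \tag{3}$$
set $U_k=U^{\rm SR1}(r_k,s_k)$. Otherwise either *skip* the update, $U_k=0$, or set $U_k=U^{\rm PSB}(r_k,s_k)$. Here $U^{\rm SR1}(0,s)=0$ and
$$U^{\rm SR1}(r,s)=\frac{rr^\flat}{\langle r,s\rangle},\qquad U^{\rm PSB}(r,s)=\frac{rs^\flat+sr^\flat}{\|s\|^2}-\frac{\langle r,s\rangle\, ss^\flat}{\|s\|^4}.$$
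4. If $\rho_k>c$, *accept*: $x_{k+1}=R_{x_k}(s_k)$ and $\mathcal B_{k+1}=\mathcal T_{s_k}(\mathcal B_k+U_k)\mathcal T_{s_k}^{-1}$. Otherwise *reject*: $x_{k+1}=x_k$ and $\mathcal B_{k+1}=\mathcal B_k+U_k$.
5. If $\rho_k>\frac34$ and $\|s_k\|\ge0.8\Delta_k$, set $\Delta_{k+1}=\min\{\tau_2\Delta_k,\bar\Delta\}$. If $\rho_k<0.1$, set $\Delta_{k+1}=\tau_1\Delta_k$. In all other cases, set $\Delta_{k+1}=\Delta_k$.

---

### 2.1 Comments on Algorithm 1

The choice in Step 3 and any ties in (2) are settled by fixed Borel measurable rules that depend on the data computed so far. The points $x_0,R_{x_0}(s_0),R_{x_1}(s_1),\dots$ are called *evaluation points*. The algorithm sees $f$ only through its values and gradients there.

If Step 3 always skips when (3) fails, we obtain [HAG15, Algorithm 1] with exact subproblem solutions and a maximal radius as in [ABG07]. In $\mathbb R^d$, the cap $\bar\Delta$ has no effect if it is large enough, because accepted steps are no longer than the diameter of the initial sublevel set. If $\nu=1$ and Step 3 never skips, we obtain the PSB trust-region method, since the two formulas agree when $r$ is parallel to $s$.

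We use two standard facts about (2); see [NW06, Ch. 4]. First, a feasible $s_k$ is a global solution if and only if there is $\lambda_k\ge0$ with

$$(\mathcal B_k+\lambda_kI)s_k=-g_k,\qquad \mathcal B_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0. \tag{4}$$

Second, a global solution achieves the Cauchy decrease

$$-m_k(s_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|\mathcal B_k\|\}. \tag{5}$$

### 2.2 Almost every objective function

Saddle avoidance cannot hold for every $f$, whatever the safeguard. As in [MB25, Remark 6], let $f(x)=\frac12\|x\|^2$ outside a ball, and let the origin be a saddle point with $f(0)=0$. With $\mathcal B_0=I$ and $\Delta_0$ large, an open set of initial points reaches the origin in one step. We therefore perturb $f$.

Fix a countable atlas. For each closed coordinate ball with rational center and radius (a *rational ball*), fix a smooth cutoff supported in the ball and equal to one on the concentric ball of half the radius. Enumerate the products of these cutoffs with affine functions of the coordinates that have rational coefficients. Multiply them by positive numbers to obtain functions $\psi_1,\psi_2,\dots$ with $\sum_j\|\psi_j\|_{C^r}<\infty$ for every $r$. The multipliers may be as small as desired. Set

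$$f^\omega=f+\sum_j\omega_j\psi_j, \tag{6}$$

where the $\omega_j$ are independent and uniform on $[-1,1]$. Our statements hold for *every* coercive $f$ and almost every $\omega$, which is the notion of prevalence of [HSY92]. All quantities generated by Algorithm 1 are Borel functions of $\omega$ and of the initial data.

The family has the following property. For any point $x$ and any neighborhood of it, the gradients at $x$ of the $\psi_j$ supported in that neighborhood have a dense set of directions. Moreover, one of these $\psi_j$ is a nonzero constant near $x$.

## 3 Convergence analysis

### 3.1 Notation and standing assumptions

The objective function is $C^\infty$ and *coercive*, meaning that its sublevel sets are compact. The same is then true of every $f^\omega$. We call $f$ *excellent* if its stationary points are nondegenerate and have distinct values. The following condition on the retraction is in force throughout this section.

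**Assumption 3.1.** *$R_x(s)\ne x$ whenever $0<\|s\|\le\bar\Delta$.*

This holds for every $\bar\Delta$ in $\mathbb R^d$, and also on the sphere with $R_x(s)=(x+s)/\|x+s\|$. On a compact manifold it holds for every retraction once $\bar\Delta$ is small enough.

Write

$$H_k=\operatorname{Hess}f(x_k),\qquad E_k=\mathcal B_k-H_k,\qquad\gamma_k=\|g_k\|,\qquad\epsilon_k=\gamma_k+\|s_k\|.$$

The letter $C$ denotes positive constants that are independent of $k$ and may change from line to line. The pairs $(x_k,s_k)$ lie in a compact subset of $\mathrm T\mathcal M$. Taylor's theorem and Assumption 3.1 therefore give

$$\big|f(R_{x_k}(s_k))-f(x_k)-m_k(s_k)+\tfrac12\langle s_k,E_ks_k\rangle\big|\le C\epsilon_k\|s_k\|^2, \tag{7}$$

$$\|y_k-H_ks_k\|\le C\epsilon_k\|s_k\|,\qquad\|\mathcal T_{s_k}^{-1}\operatorname{Hess}f(R_{x_k}(s_k))\mathcal T_{s_k}-H_k\|\le C\|s_k\|, \tag{8}$$

$$\|s_k\|/C\le\operatorname{dist}(x_k,R_{x_k}(s_k))\le C\|s_k\|. \tag{9}$$

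The term $\gamma_k$ in $\epsilon_k$ accounts for the acceleration of the retraction curves and for the difference between $\mathcal T$ and parallel translation.

### 3.2 Global convergence analysis

We begin with two facts from linear algebra. The first says that each update formula is Lipschitz on the scale of the step.

**Lemma 3.1.** *Let $U$ be $U^{\rm PSB}$, or $U^{\rm SR1}$ restricted to pairs satisfying (3). Then $\|U(r,s)\|\le C\|r\|/\|s\|$. If $\|r\|\le\|s\|$ and $\|r'\|\le\|s'\|$, then*

$$\|U(r,s)-U(r',s')\|\le C\,\frac{\|r-r'\|+\|s-s'\|}{\max\{\|s\|,\|s'\|\}}.$$

*The constant depends only on $\nu$.*

*Proof.* The first bound is immediate. Dividing $(r,s)$ by $\|s\|$ and $(r',s')$ by $\|s'\|$ does not change $U$, and the normalized pairs differ by at most a constant times the displayed fraction. We may thus assume $\|s\|=\|s'\|=1$. Then $U^{\rm PSB}$ is a polynomial on a bounded set.

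For SR1, the case $r=0$ or $r'=0$ follows from the first bound. Otherwise, $b=r/\langle r,s\rangle$ and $b'=r'/\langle r',s'\rangle$ have norms at most $1/\nu$, and

$$U(r,s)-U(r',s')=(r-r')b^\flat+b'(r-r')^\flat-\big(\langle r,s\rangle-\langle r',s'\rangle\big)b'b^\flat.\qquad\square$$

The next lemma supplies a potential that both updates decrease. It plays the part of the Frobenius norm in the bounded deterioration theory of [BDM73]. For a symmetric $E$ with singular values $\sigma_1(E)\ge\dots\ge\sigma_d(E)$, and for $L\ge5/\nu^2$, define

$$V(E)=\sum_{i=1}^dL^{i-1}\sigma_i(E).$$

This function is Lipschitz and invariant under conjugation by isometries, and $V(E)\ge\|E\|$.

**Lemma 3.2.** *Let $\|s\|=1$, $r=-Es\ne0$ and $E_+=E+U(r,s)$, with $U$ as in Lemma 3.1. Then*

$$V(E_+)\le V(E)-\frac{\nu\|r\|^2}{4\|E\|}.$$

*Proof.* Write $\sigma_i=\sigma_i(E)$, $\sigma_i^+=\sigma_i(E_+)$ and $\sigma_{d+1}=0$.

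For PSB, $E_+=PEP$ with $P=I-ss^\flat$. Hence $\sigma_i^+\le\sigma_i$ for all $i$, and

$$2\|E\|\sum_i(\sigma_i-\sigma_i^+)\ge\|E\|_F^2-\|PEP\|_F^2\ge\|r\|^2.$$

This proves the claim.

For SR1, we have $E_+s=0$ and $\|E_+-E\|\le\|r\|/\nu$. Also $E_+=\Pi E$, where $\Pi=I-rs^\flat/\langle r,s\rangle$ has norm at most $2/\nu$. Let $m$ be the largest index with $\sigma_m>\nu\|r\|/2$. It exists because $\sigma_1\ge\|r\|$.

Fix $i\ge m$, and let $W$ be the span of the eigenvectors belonging to $\sigma_{i+1},\dots,\sigma_d$. Write $s=w+z$ with $w\in W$ and $z\perp W$. By (3),

$$\nu\|r\|\le|\langle w,Ew\rangle+\langle z,Es\rangle|\le\nu\|r\|/2+\|z\|\|r\|,$$

so $\|z\|\ge\nu/2$. Every $v=w'+as$ with $w'\in W$ satisfies $\|v\|^2\ge\|w'\|^2-\langle w',s\rangle^2\ge\|z\|^2\|w'\|^2$. Therefore

$$\|E_+v\|=\|\Pi Ew'\|\le4\nu^{-2}\sigma_{i+1}\|v\|.$$

These vectors $v$ form a space of dimension $d-i+1$, so $\sigma_i^+\le L\sigma_{i+1}$ by the min-max principle.

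For $i<m$ we use $\sigma_i^+\le\sigma_i+\|r\|/\nu$. The terms with $i\ge m$ telescope, and

$$V(E_+)-V(E)\le L^{m-1}\Big(\frac{\|r\|}{\nu(L-1)}-\sigma_m\Big)\le-\frac{\nu\|r\|}4.$$

Since $\|r\|\le\|E\|$, the claim follows. □

To apply the lemma, put $F_k=U^{\rm PSB}(y_k-H_ks_k,s_k)$. This operator is symmetric, $r_k=-(E_k-F_k)s_k$, and $\|F_k\|\le C\epsilon_k$ by (8). Lemma 3.2 applied to $E_k-F_k$, together with (8), gives

$$V(E_{k+1})\le V(E_k)+C\epsilon_k-\frac{\nu\,\chi_k\|r_k\|^2}{4(\|E_k\|+C)\|s_k\|^2}, \tag{10}$$

where $\chi_k=0$ if the update is skipped and $\chi_k=1$ otherwise.

The next proof combines (10) with two known ideas. One is Powell's treatment of matrices that are bounded by the accumulated step length [Pow75]. The other is the Łojasiewicz telescoping argument, as in [AMA05].

**Theorem 3.3** (convergence). *Let $f$ be excellent and let the run be infinite. Then $\sum_k\epsilon_k<\infty$, and $x_k$ converges to a stationary point $x^*$. The operators $\mathcal B_k$ are bounded, each $\sigma_i(E_k)$ converges, and $\chi_k\|r_k\|/\|s_k\|\to0$.*

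*Proof.* Let $\mathcal A$ be the set of accepted iterations, and put

$$\phi_k=f(x_k)-\lim_jf(x_j),\qquad M_k=1+\sum_{j<k}\epsilon_j,\qquad\Gamma_k=2+\sum_{j\in\mathcal A,\,j<k}\gamma_j.$$

By (10), $\|\mathcal B_k\|+\|E_k\|\le CM_k$. There is a point $x^*$ such that

$$\operatorname{dist}(x_k,x^*)\le C\gamma_k,\qquad\phi_k\le C\gamma_k^2. \tag{11}$$

Indeed, if the limiting level of $f$ contains a stationary point, that point is unique and nondegenerate, and (11) follows by compactness. If it contains none, then $\gamma_k$ is bounded away from zero and any $x^*$ will do.

By (5) and (7), there is $C_1$ such that

$$\rho_k<0.1\quad\Longrightarrow\quad\Delta_k>\gamma_k/(C_1M_k). \tag{12}$$

Since $\sqrt{\phi_k}/M_k$ is nonincreasing, (11), (12) and induction give $\Delta_k\ge\sqrt{\phi_k}/(CM_k)$. For $k\in\mathcal A$, (5) then yields $\phi_k-\phi_{k+1}\ge\gamma_k\sqrt{\phi_k}/(CM_k)$, with $\phi_k>0$. Consequently,

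$$\sum_{k\in\mathcal A}\frac{\gamma_k}{M_k}\le C\sum_k\big(\sqrt{\phi_k}-\sqrt{\phi_{k+1}}\big)<\infty. \tag{13}$$

We now bound $M_k$ in terms of $\Gamma_k$. For $j\in\mathcal A$, (9) and (11) give $\|s_j\|\le C(\gamma_j+\gamma_{j+1})$. The gradient is bounded and does not change during rejections, so $\sum_{j\in\mathcal A,\,j<k}\|s_j\|\le C\Gamma_k$. The radius increases only for $j\in\mathcal A$, and then by at most $C\|s_j\|$. Each rejection decreases it by $(1-\tau_1)\Delta_j$. Hence $\sum_{j\notin\mathcal A,\,j<k}\Delta_j\le C\Gamma_k$.

It remains to sum $\gamma_j$ over rejections. Consider a maximal block $i,\dots,i+n-1$ of rejections among the indices below $k$. By (12), $\tau_1^{n-1}\Delta_i>\gamma_i/(C_1M_k)$. Taking logarithms and using $\log t\le t$, we obtain

$$n\gamma_i\le C\gamma_i(1+\log M_k)+C\Delta_i.$$

Each block, except possibly the last, is followed by an accepted iteration below $k$ with the same gradient. Altogether,

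$$M_k\le C\Gamma_k(1+\log M_k).$$

This gives first $M_k\le C\Gamma_k^2$ and then $M_k\le C\Gamma_k\log\Gamma_k$. By (13),

$$\int_2^{\sup_k\Gamma_k}\frac{dt}{t\log t}\le\sum_k\frac{\Gamma_{k+1}-\Gamma_k}{\Gamma_k\log\Gamma_k}<\infty.$$

Thus $\Gamma_k$, $M_k$ and $\mathcal B_k$ are bounded. In particular $\gamma_k\to0$, and (11) shows that $x_k\to x^*$, which is stationary.

Finally, (10) and $\sum_k\epsilon_k<\infty$ imply that $V(E_k)$ converges and that $\sum_k\chi_k\|r_k\|^2/\|s_k\|^2<\infty$. Taking $d$ distinct values of $L$ and inverting a Vandermonde matrix shows that each $\sigma_i(E_k)$ converges. □

The next lemma shows that only skipping can make the radius collapse. It does not require $x^*$ to be a minimizer.

**Lemma 3.4.** *In the setting of Theorem 3.3, the following are equivalent:*

*(a) only finitely many updates are skipped at iterations with $\rho_k<0.1$;*

*(b) the radius is reduced only finitely often;*

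*(c) $\Delta_k\not\to0$.*

*When they hold, for all large $k$ the step is accepted, $\mathcal B_k\succeq0$, and $\mathcal B_ks_k=-g_k$.*

*Proof.* Along the iterations that are not skipped, Theorem 3.3 and (8) give $\|E_ks_k\|=o(\|s_k\|)$. Since $x^*$ is nondegenerate, there is $b>0$ such that $\|\mathcal B_ks_k\|\ge2b\|s_k\|$ for all large such $k$. By (4),

$$-2m_k(s_k)=\langle s_k,(\mathcal B_k+\lambda_kI)s_k\rangle+\lambda_k\|s_k\|^2.$$

If $\lambda_k\ge b$, the second term is at least $b\|s_k\|^2$. Otherwise, the first term is at least

$$\frac{\|(\mathcal B_k+\lambda_kI)s_k\|^2}{\|\mathcal B_k+\lambda_kI\|}\ge\frac{\|s_k\|^2}{C}.$$

By (7), $\rho_k\to1$ along these iterations. Hence (a) and (b) are equivalent.

Clearly (b) implies (c). The total increase of the radius is at most $C\sum_k\|s_k\|<\infty$, so $\Delta_k$ converges, and infinitely many reductions force the limit to be zero. Thus (c) implies (b). The last assertion follows from (b), $s_k\to0$ and (4). □

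### 3.3 More notation

A run satisfying the hypotheses and the equivalent conditions of Lemma 3.4 is called *regular*. For such a run, choose a chart centered at $x^*$ and a smooth orthonormal frame that agrees with the coordinate frame at $x^*$. We express points in the chart and tangent vectors in the frame, and write $|\cdot|$ for the Euclidean norm.

Let $H$, $B_k$ and $Q_k$ be the matrices of $\operatorname{Hess}f(x^*)$, $\mathcal B_k$ and $\mathcal T_{s_k}$, and put $A_k=B_k-H$. The gradient field has differential $H$ at $0$. The map $(x,s)\mapsto R_x(s)-x-s$ has zero differential at $(0,0)$. The matrix $Q_k$ is orthogonal, depends smoothly on $(x_k,s_k)$, and equals $I+O(|s_k|)$. For large $k$,

$$B_ks_k=-g_k,\quad x_{k+1}=R_{x_k}(s_k),\quad r_k=Q_k^Tg_{k+1},\quad B_{k+1}=Q_k(B_k+U_k)Q_k^T. \tag{14}$$

Theorem 3.3 and Lemma 3.1 show that $B_{k+1}-B_k\to0$. We fix an integer $\Lambda\ge\sup_k\|B_k\|$ such that $2/\Lambda$ is smaller than every nonzero number among $\lim_k\sigma_i(E_k)$, $i=1,\dots,d$.

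We will compare two runs that satisfy (14), one of them marked with primes. Put $u_k=x_k'-x_k$ and $D_k=B_k'-B_k$. Suppose that the points and steps of both runs are $O(\eta)$ for a small $\eta$, and that the unprimed matrices are bounded by $\Lambda$. Subtracting the relations (14) gives

$$B_k(u_{k+1}-u_k)=-(g_k'-g_k)-D_ks_k'+O\big(\eta(|u_k|+|u_{k+1}|)\big), \tag{15}$$

$$|s_k'-s_k|+\|Q_k'-Q_k\|\le C(|u_k|+|u_{k+1}|), \tag{16}$$

$$\|D_{k+1}\|\le\|D_k\|+\|U_k'-U_k\|+C(|u_k|+|u_{k+1}|). \tag{17}$$

### 3.4 Local convergence analysis

The next lemma provides an invariant cone, a device from stable manifold theory (see, e.g., [Shu87]). Vectors on which the Hessian error is significant stay in the cone, and they cannot shrink faster than geometrically. The matrix $H$ may be indefinite and $B$ may be singular.

**Lemma 3.5.** *Let $H$ be symmetric and invertible, and let $\Lambda\ge1$. There is $\alpha_0\in(0,1]$ with the following property. Let $0<\alpha\le\alpha_0$, $\theta=\alpha/(4\Lambda)$ and $\beta=\alpha\theta/4$. Suppose that $0\preceq B\preceq\Lambda I$ and that $A=B-H$ has no singular value in $(\beta,1/\Lambda)$. If*

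$$|Az|\ge\alpha|z|\quad\text{and}\quad|Bu-Az|\le\beta(|z|+|u|),$$

*then $|u|\ge\theta|z|$ and $|Au|\ge2\alpha|u|$.*

*Proof.* The hypotheses give $(\Lambda+\beta)|u|\ge(\alpha-\beta)|z|$, and hence $|u|\ge\theta|z|$.

Normalize $|u|=1$, so that $|z|+|u|\le2/\theta$ and $|Hu-A(z-u)|\le\alpha/2$. Let $z'$ be the projection of $z-u$ onto the span of the eigenvectors of $A$ whose eigenvalues have modulus at least $1/\Lambda$. Then $|A(z-u-z')|\le\alpha/2$, so

$$|Hu-Az'|\le\alpha,\qquad|z'|\le\Lambda|Az'|\le\Lambda(\|H\|+1).$$

Suppose that $|Au|<2\alpha$. With constants depending only on $H$ and $\Lambda$,

$$u^TBu=u^TAu+u^THu\le|Au|(1+|z'|)+\alpha\le C\alpha.$$

Since $B\succeq0$, we have $|Bu|^2\le\Lambda u^TBu$. Therefore $\|H^{-1}\|^{-1}\le|Bu|+|Au|\le C\sqrt\alpha$, which is false if $\alpha_0$ is small. □

Call a regular run *frozen* if all but finitely many of its updates are skipped, and *fast* if $|x_{k+1}|/|x_k|\to0$.

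**Lemma 3.6.** *Every regular run is frozen or fast.*

*Proof.* By (14),

$$B_kx_{k+1}-A_kx_k=o(|x_k|+|x_{k+1}|). \tag{18}$$

Suppose first that $\limsup_k|A_kx_k|/|x_k|>\alpha$ for some $\alpha\in(0,\alpha_0]$. Start at a large index where $|A_kx_k|\ge\alpha|x_k|$. Since $A_{k+1}-A_k\to0$, Lemma 3.5 applies inductively with $z=x_k$ and $u=x_{k+1}$. It gives $|x_{k+1}|\ge\theta|x_k|$ from then on. Thus $|r_k|=|g_{k+1}|\ge|s_k|/C$, and the run is frozen by Theorem 3.3.

Otherwise $A_kx_k=o(|x_k|)$, and also $A_kx_{k+1}=o(|x_{k+1}|)$. Then (18) gives $Hx_{k+1}=o(|x_k|+|x_{k+1}|)$, so the run is fast. □

### 3.5 Avoidance of saddle points

We now apply the algorithm to $f^\omega$. To show that some behavior has probability zero, we vary one coefficient in (6), chosen so that it changes the data at a single evaluation point. The earlier part of the run is then unchanged, and its discontinuities do not matter. Let $e_j$ denote the $j$th unit sequence.

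**Lemma 3.7.** *Let $\mathcal Z$ be a countable family of Borel subsets of $[-1,1]^{\mathbb N}$. For almost every $\omega$, the set*

$$\{t\in(-\delta,\delta):\omega+te_j\in Z\} \tag{19}$$

*has positive Lebesgue measure for every $Z\in\mathcal Z$ containing $\omega$, every $j$, and every $\delta>0$.*

*Proof.* Fix $Z$, $j$ and a rational $\delta$. The points $\omega\in Z$ for which (19) is null form a Borel set. The intersection of this set with any line of direction $e_j$ is covered by countably many intervals in which $Z$ is null. Fubini's theorem concludes the proof. □

**Lemma 3.8.** *Almost surely, $f^\omega$ is excellent and the run is infinite.*

*Proof.* The manifold is covered by countably many open sets, on each of which the gradients of finitely many $\psi_j$ span the tangent spaces. Fix all other coefficients. By the parametric transversality theorem [GP74, §2.3], for almost all values of these finitely many coefficients, the stationary points in that open set are nondegenerate.

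Next, consider two disjoint rational balls. Let $Z$ be the event that each contains exactly one stationary point, that both points are interior and nondegenerate, and that their values agree. For $\omega\in Z$, take $\psi_j$ equal to a nonzero constant near one point and to zero near the other. For small $\delta$, the set (19) is $\{0\}$. Hence $Z$ is null by Lemma 3.7.

Finally, let $Z$ be the event that the $i$th evaluation point is the first with zero gradient. That point differs from the earlier ones. Take $\psi_j$ vanishing near the earlier points and having a nonzero gradient at the $i$th. Again (19) is $\{0\}$, so $Z$ is null. □

The next lemma is the central step. If a fast run retained a Hessian error, a perturbation of one gradient would decay at most geometrically. Two nearby runs could then hardly both be fast.

**Lemma 3.9.** *Almost surely, if the run is regular and fast, then $\|E_k\|\to0$.*

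*Proof.* For positive integers $\Lambda$, $1/\eta$ and $N$, let $Z(\Lambda,\eta,N)$ be the event that the run is infinite and that, for all $k\ge N-1$:

- the step is accepted, $\mathcal B_ks_k=-g_k$, and $0\preceq\mathcal B_k\preceq\Lambda I$;
- $E_k$ has no singular value in $(\eta,2/\Lambda)$;
- $\|s_{k+1}\|\le\eta\|s_k\|$ and $\|r_k\|\le\eta\|s_k\|$.

Fix $\omega$ satisfying the conclusion of Lemma 3.7 for this family, and write $f$ for $f^\omega$. Suppose that its run is regular and fast, but that $\lim_k\|E_k\|>0$. Use the coordinates and the integer $\Lambda$ of Section 3.3. Put $\alpha=\min\{\alpha_0,1/(2\Lambda)\}$, with $\theta$ and $\beta$ as in Lemma 3.5. The constants below depend only on $\Lambda$, $\nu$, and $f$ and the geometry near $x^*$. We take $\eta$ small in terms of these constants.

*Choice of the perturbation.* In a fast run, $|s_k|/|x_k|\to1$ and $|r_k|=|g_{k+1}|=o(|s_k|)$. For large $N$, we therefore have $\omega\in Z:=Z(\Lambda,\eta,N)$ and $|x_k|\le\eta$ for $k\ge N-1$. Moreover, $A_{N-1}$ has a unit eigenvector $v$ with eigenvalue $\mu$ satisfying $|\mu|\ge1/\Lambda$. There are finitely many rejections, and accepted steps strictly decrease $f$. So we may also assume that $x_N$ differs from all earlier evaluation points.

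Choose $\psi=\psi_j$ supported in $\{|x|>|x_N|/2\}$ and vanishing near the earlier evaluation points, such that the direction of $w=\operatorname{grad}\psi(x_N)$ is within $\eta$ of $v$. After rescaling $t$, we may assume $|w|=1$. Let $J$ be the set (19), with $\delta$ sufficiently small. We will show that $J$ is null, which is a contradiction.

*The perturbed runs.* For $t\in J$, the run on $f+t\psi$ has the same $x_{N-1}$, $B_{N-1}$, $s_{N-1}$ and $x_N$ as the run on $f$. Its later steps decrease geometrically, so it stays near $x^*$ and converges to a stationary point of $f+t\psi$. For small $\delta$, the only such point nearby is $x^*$. By (9) and $|s_{k+1}|\le\eta|s_k|$, the quantities $|x_k|$ and $|s_k|$ are comparable. Thus

$$|x_k|\le C\eta^{k-N}|x_N|\qquad(k\ge N). \tag{20}$$

In particular, the iterates after $x_N$ avoid the support of $\psi$. For $k\ge N-1$, we also have $\|A_{k+1}-A_k\|\le C\eta$ by Lemma 3.1, and $\|A_k-E_k\|\le C\eta$. Hence every $B_k$ with $k\ge N$ satisfies the matrix hypotheses of Lemma 3.5.

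*Comparison of two perturbed runs.* Let $n>N$. Let $t,t'\in J$ give runs that use the same type of update (SR1, PSB or skip) at each of the iterations $N-1,\dots,n-1$. Define

$$z_{N-1}=0,\qquad z_N=-(t'-t)v/\mu,\qquad z_k=u_k\quad(k>N),$$

and $p_k=\|D_k\|\max\{|s_k|,|s_k'|\}$. Then $p_{N-1}=0$ and $u_{N-1}=u_N=0$. The gradient differences are

$$g_N'-g_N=(t'-t)w=-A_Nz_N+O(\eta|z_N|),\qquad g_k'-g_k=Hz_k+O(\eta|z_k|)\quad(k>N).$$

Thus (15) gives

$$|B_kz_{k+1}-A_kz_k|\le p_k+C\eta(|z_k|+|z_{k+1}|)\qquad(k\ge N). \tag{21}$$

By (14) and (16), $|r_k'-r_k|+|s_k'-s_k|\le C(|z_k|+|z_{k+1}|)$. Insert Lemma 3.1 into (17), and multiply by $\max\{|s_{k+1}|,|s_{k+1}'|\}\le\eta\max\{|s_k|,|s_k'|\}$. This gives

$$p_{k+1}\le\eta p_k+C\eta(|z_k|+|z_{k+1}|)\qquad(N-1\le k<n). \tag{22}$$

We claim that, for $N\le k\le n$,

$$|A_kz_k|\ge\alpha|z_k|,\qquad p_k\le\tfrac12\beta|z_k|. \tag{23}$$

For $k=N$, this follows from the choice of $v$ and from (22). If it holds at some $k<n$, then (21) and Lemma 3.5 give

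$$|z_{k+1}|\ge\theta|z_k|,\qquad|A_kz_{k+1}|\ge2\alpha|z_{k+1}|.$$

Hence $|A_{k+1}z_{k+1}|\ge(2\alpha-C\eta)|z_{k+1}|$, and $p_{k+1}\le C\eta|z_{k+1}|/\theta$ by (22). For small $\eta$, this is (23) at $k+1$.

It follows that $|z_n|\ge\theta^{n-N}|z_N|$. Together with (20), this yields

$$|t'-t|\le C(\eta/\theta)^{n-N}.$$

There are at most $3^{n-N+1}$ sequences of update types, so $J$ has measure at most $C(3\eta/\theta)^{n-N}$. With $\eta<\theta/3$, letting $n\to\infty$ shows that $J$ is null. □

A frozen run need not recover the Hessian, so it calls for a different argument. We use one of Lyapunov–Perron type.

**Lemma 3.10.** *Almost surely, if the run is regular and frozen, then $x^*$ is not a saddle point.*

*Proof.* For a positive integer $N$ and a rational ball $\mathcal U$, let $Z(N,\mathcal U)$ be the following event: the run is infinite and, for all $k\ge N-1$, the step is accepted, the update is skipped, $\mathcal B_ks_k=-g_k$, and $x_k\in\mathcal U$. Fix $\omega$ satisfying the conclusion of Lemma 3.7 for this family, and write $f$ for $f^\omega$. Suppose that its run is regular and frozen and that $H$ has a negative eigenvalue.

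Eventually $\|B_{k+1}-B_k\|\le C|s_k|$, so $B_k$ converges to some $B\succeq0$. Let

$$P(\zeta)=(1-\zeta)B+\zeta H.$$

The least eigenvalue of $P(\zeta)$ is nonnegative at $0$ and negative at $1$. Hence $P(\zeta_0)v=0$ for some $\zeta_0\in[0,1)$ and some unit vector $v$. Since $\det P(1)\ne0$, there is $\varrho\in(\zeta_0,1)$ such that $P$ is invertible on the complex circle $|\zeta|=\varrho$. The constants below may depend on these data.

Take $\eta$ small. Choose $\mathcal U\subset\{|x|\le\eta\}$ and $N$ such that $\omega\in Z(N,\mathcal U)$, $\|B_k-B\|\le\eta$ for $k\ge N$, and $x_N$ differs from all earlier evaluation points. Put $\ell=c|g_N|^2/(8\Lambda)$. Choose $\psi=\psi_j$ supported in $\{f>f(x_N)-\ell\}$ and vanishing near the earlier evaluation points. We require that $w=\operatorname{grad}\psi(x_N)$, normalized as before, satisfy $v^Tw\ge\frac12$.

Let $t$ belong to (19) with $\delta$ small, and mark the run on $f+t\psi$ with primes. Then $u_N=0$ and $D_N=0$. Step $N$ of this run decreases $f+t\psi$ by at least $c|g_N+tw|^2/(2\Lambda)\ge2\ell$, so all its later iterates avoid the support of $\psi$. By (9), its steps are $O(\eta)$. Thus (15) and (17) give

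$$Bu_{k+1}-(B-H)u_k=b_k-\mathbf 1_{\{k=N\}}\,tw,\qquad|b_k|\le C\eta\sum_{i=N}^{k}|u_{i+1}|\qquad(k\ge N).$$

The $u_k$ are bounded. Hence the series $\hat u(\zeta)=\sum_{k\ge N}u_{k+1}\zeta^{k-N}$ and $\hat b(\zeta)=\sum_{k\ge N}b_k\zeta^{k-N}$ converge for $|\zeta|<1$, and

$$P(\zeta)\hat u(\zeta)=\hat b(\zeta)-tw. \tag{24}$$

Let $\|\cdot\|_\varrho$ be the $L^2$ norm on $|\zeta|=\varrho$. By (24), $\|\hat u\|_\varrho\le C(\|\hat b\|_\varrho+|t|)$. Parseval's identity and Young's convolution inequality give $\|\hat b\|_\varrho\le C\eta\|\hat u\|_\varrho/(1-\varrho)$. For small $\eta$, therefore, $\|\hat b\|_\varrho\le C\eta|t|$.

Now evaluate (24) at $\zeta_0$ and multiply by $v^T$. Since $\zeta_0<\varrho$, Cauchy's formula gives

$$\tfrac12|t|\le|\hat b(\zeta_0)|\le C\|\hat b\|_\varrho\le C\eta|t|.$$

For small $\eta$ this forces $t=0$. So (19) is null, a contradiction. □

We can now state the main result.

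**Theorem 3.11** (saddle avoidance). *Let $f$ be smooth and coercive, and let Assumption 3.1 hold. Fix any input and any rule for Step 3. For almost every $\omega$, Algorithm 1 applied to $f^\omega$ has the following properties.*

*(i) The run is infinite, and $x_k$ converges to a nondegenerate stationary point $x^*$.*

*(ii) If $x^*$ is not a local minimizer, then $\Delta_k\to0$ and infinitely many updates are skipped at iterations with $\rho_k<0.1$.*

*(iii) If only finitely many updates are skipped, then $x^*$ is a local minimizer and*

$$\|\mathcal B_k-\operatorname{Hess}f^\omega(x_k)\|\to0,\qquad\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}\to0.$$

*Proof.* Part (i) follows from Lemma 3.8 and Theorem 3.3.

Suppose that the run is regular. By Lemma 3.6, it is fast or frozen. If it is fast, Lemmas 3.9 and 3.4 give $H=\lim_kB_k\succeq0$. If it is frozen, Lemma 3.10 gives $H\succeq0$. Since $H$ is invertible, $x^*$ is a local minimizer in both cases. By Lemma 3.4, this proves (ii).

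A run with finitely many skips is regular and not frozen, hence fast. So (iii) follows from Lemma 3.9. □

**Corollary 3.12.** *In the setting of Theorem 3.11, suppose that Step 3 uses the PSB update whenever (3) fails and $\rho_k<0.1$. Then almost surely the iterates converge to a nondegenerate local minimizer. If Step 3 uses the PSB update whenever (3) fails, then almost surely the convergence is also q-superlinear and $\|\mathcal B_k-\operatorname{Hess}f^\omega(x_k)\|\to0$. This includes the PSB trust-region method ($\nu=1$).*

By Fubini's theorem, the quantifiers can be exchanged. For example, with $\mathcal B_0=I$ and for almost every $\omega$, the conclusions hold for almost every $x_0\in\mathcal M$.

## 4 An attracting saddle point

We now show that the exception in Theorem 3.11(ii) occurs on an open set. In this section Step 3 always skips when (3) fails. The parameters $\nu\in(0,1)$, $c\in(0,0.1)$ and $\tau_2>1$ are arbitrary. We take $\tau=\tau_1\in\{\frac14,\frac12\}$, which are the values used in [HAG15] and in [NW06, Algorithm 6.2].

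It is convenient to work in $\mathbb R^4$ with a constant inner product $s^TGs$, representing gradients by linear forms and operators by bilinear forms. The equation in (4) and the test (3) then read

$$(B_k+\lambda_kG)s_k=-\nabla f(x_k),\qquad|r_k^Ts_k|\ge\nu\,(r_k^TG^{-1}r_k)^{1/2}(s_k^TGs_k)^{1/2}.$$

The identity operator corresponds to the form $G$.

For a number $\kappa$ slightly larger than $0.9$, to be fixed below, put

$$a=\frac{\kappa^3/\tau-1}{1+\kappa},\qquad\bar x=\Big(a+\frac1{1+\kappa},\,0,\,0,\,0\Big)^T,\qquad q(x)=\tfrac12x^THx,$$

$$H=\operatorname{diag}(1+\kappa,\kappa,1,-1),\qquad B=\operatorname{diag}(1,\kappa,\tfrac15,1),$$

$$G_0=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus\frac1{\kappa a}\begin{pmatrix}14/5&-4\\-4&6\end{pmatrix}.$$

The matrix $G_0$ is positive semidefinite, and its kernel is spanned by $\xi=(1,-1,0,0)^T$. The first two coordinates will drive a stable cycle of one boundary step and two interior steps. Each of these steps is unstable in the last two coordinates, which contain the negative curvature, but the product of their linearizations is nilpotent.

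**Lemma 4.1.** *There are $\kappa$, a ball $\mathcal D$ centered at $0$, and $\delta>0$ with the following property. Let $G\succ0$ and $\Delta_0=1$. Suppose that $\|G-G_0\|$, $\|B_0-B\|$, $|x_0-\bar x|$ and $\|f-q\|_{C^2(\mathcal D)}$ are less than $\delta$. Then every update is skipped, and $x_k$ converges to a nondegenerate saddle point of $f$.*

*Proof.* First take $f=q$, the constraint $s^TG_0s\le1$, and the fixed matrix $B$. Since $B\succ0$, each subproblem has a unique solution, characterized by the multiplier conditions. Three steps from $\bar x$ give the following values, with the last two coordinates equal to zero.

| $k$ | $x_k$ | $s_k$ | $\lambda_k$ | $\rho_k$ |
|---|---|---|---|---|
| 0 | $(a+\frac1{1+\kappa},\,0)$ | $(-1-a,\,a)$ | $\kappa a$ | $\frac{(1+a)^2-\kappa}{(1+\kappa)(1+a)^2-\kappa}$ |
| 1 | $(-\frac\kappa{1+\kappa},\,a)$ | $(\kappa,\,-a)$ | $0$ | $\frac{\kappa(1-\kappa)+a^2}{\kappa+a^2}$ |
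| 2 | $(\frac{\kappa^2}{1+\kappa},\,0)$ | $(-\kappa^2,\,0)$ | $0$ | $1-\kappa$ |

The step lengths are $1$, $|\kappa-a|$ and $\kappa^2$, and $x_3=-\tau\bar x$.

At $\kappa=0.9$, the triple $(a,\rho_0,\rho_1)$ rounds to $(1.008,0.463,0.577)$ for $\tau=\frac14$ and to $(0.241,0.316,0.155)$ for $\tau=\frac12$. Fix $\kappa\in(0.9,1-c)$ so close to $0.9$ that $a>0$, $0<|\kappa-a|<1$ and $\rho_0,\rho_1\in(0.1,0.75)$. Then $\rho_2\in(c,0.1)$. All three steps are accepted, and only the last changes the radius, to $\tau$.

*Stability of the cycle.* Let $\Phi(x_0)=-x_3/\tau$, so that $\Phi(\bar x)=\bar x$. The first multiplier is positive and the other two steps are strictly interior. By the implicit function theorem, the three steps depend smoothly on the data of their subproblems.

Write $x_0=(\mathsf x,\mathsf y,\mathsf z)$ with $\mathsf z\in\mathbb R^2$. The variable $\mathsf z$ affects the constraint only to second order. Up to terms of second order in $x_0-\bar x$, the first step therefore acts on $\mathsf x$ and $\mathsf z$ by

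$$\mathsf x\mapsto\frac{\kappa(\mathsf y-1)}{1+\kappa},\qquad\mathsf z\mapsto\left[I-\begin{pmatrix}3&-4\\-4&7\end{pmatrix}^{-1}\begin{pmatrix}1&0\\0&-1\end{pmatrix}\right]\mathsf z=\frac15\begin{pmatrix}-2&4\\-4&8\end{pmatrix}\mathsf z.$$

Each interior step applies $I-B^{-1}H=\operatorname{diag}(-\kappa,0,-4,2)$. Hence

$$\mathrm D\Phi(\bar x)=-\frac1\tau\left[\frac{\kappa^3}{1+\kappa}\begin{pmatrix}0&1\\0&0\end{pmatrix}\oplus\frac{16}5\begin{pmatrix}-2&4\\-1&2\end{pmatrix}\right].$$

The square of this matrix is zero. Consequently, there are arbitrarily small compact neighborhoods $\mathcal N$ of $\bar x$ that $\Phi$ maps into their interior. Fix a small one, and take $\mathcal D$ so large that all points involved lie in the interior of $\frac12\mathcal D$. The inclusion $\Phi(\mathcal N)\subset\operatorname{int}\mathcal N$ and the strict inequalities above persist under small changes of $G$ and $B$, and under changes of $q$ that are small in $C^2(\frac12\mathcal D)$.

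*The updates are skipped.* For each step in the table, $r=(H-B)s$ satisfies $\xi^Tr\ne0$, and $s^TG_0s>0$. For $G\succ0$, the Cauchy–Schwarz inequality gives

$$r^TG^{-1}r\ge\frac{(\xi^Tr)^2}{\xi^TG\xi},$$

and $\xi^TG\xi\to0$ as $G\to G_0$. So (3) fails strictly at all three steps, uniformly for all sufficiently close data.

*Rescaling.* For small $\delta$, the function $f$ has a nondegenerate saddle point $x^*$ near $0$, and $x_0-x^*\in\mathcal N$. Define

$$f_j(x)=\tau^{-2j}\big(f(x^*+(-\tau)^jx)-f(x^*)\big).$$

This function and its gradient vanish at $0$, and its Hessian is within $\delta$ of $H$ on $\frac12\mathcal D$. Thus $f_j$ is close to $q$ in $C^2(\frac12\mathcal D)$, uniformly in $j$. Under this change of variables, iterations on $f$ with radius $\tau^j$ become iterations on $f_j$ with radius $1$ and the same matrix. By induction,

$$B_{3j}=B_0,\qquad\Delta_{3j}=\tau^j,\qquad(-\tau)^{-j}(x_{3j}-x^*)\in\mathcal N.$$

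Hence $x_k\to x^*$. □

The special matrix $B$ need not be supplied as input, because the method can build it from the identity.

**Theorem 4.2.** *Consider the SR1 trust-region method with skipping on the standard Euclidean space $\mathbb R^4$, with $\mathcal B_0=I$, $\Delta_0=1$, and parameters as above. There are a smooth coercive function $\bar f$, a point $\bar x_0$ and $\delta>0$ such that the iterates converge to a nondegenerate saddle point of $f$ whenever $\|f-\bar f\|_{C^2}<\delta$ and $\|x_0-\bar x_0\|<\delta$.*

*Proof.* Fix $G\succ0$ close to $G_0$. For $X\succ0$, put $s(X)=-X^{-1}H\bar x$.

*A chain of updates.* We construct positive definite matrices $X_0=G,X_1,\dots,X_n=B$ with

$$X_{j+1}=X_j+\mu_jv_jv_j^T,$$

such that each pair $(v_j,s(X_j))$ satisfies (3) strictly. For a given $X\succ0$, the vectors $v$ for which $(v,s(X))$ satisfies (3) strictly form an open set. This set contains $Gs(X)$, since $\nu<1$. It therefore contains ten vectors whose outer products form a basis of the symmetric $4\times4$ matrices. Using this basis, any two matrices close to $X$ can be joined by ten admissible corrections. Compactness of the segment from $G$ to $B$ gives the chain.

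Keep $X_n=B$ fixed and perturb $\mu_{n-1},\dots,\mu_0$ slightly, in that order. By the Sherman–Morrison formula, $s(X_j)$ is an injective function of $\mu_j$ when $X_{j+1}$ is fixed. We can thus arrange that all $\mu_j$ are nonzero and that the points $w_j=\bar x+s(X_j)$, $j<n$, are distinct and avoid the countable set $\{0\}\cup\{(-\kappa)^i\bar x:i\ge0\}$. The matrix $X_0$ has moved slightly, and we replace $G$ by $X_0$. All strict inequalities persist, and $X_0$ again represents the identity.

*The objective function.* For a large integer $m$, set $\bar x_0=(-\kappa)^{-m}\bar x$ and $\Delta_0=\tau^{-m-n}$. The points $(-\kappa)^{-m}w_j$ lie outside $\mathcal D$. Since $\tau<\kappa$, the steps $(-\kappa)^{-m}s(X_j)$ are shorter than $\tau^{-m}$.

Modify $q$ in a small neighborhood of each point $(-\kappa)^{-m}w_j$, so that its value there exceeds $q(\bar x_0)$ and its gradient there is

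$$H\bar x_0+(-\kappa)^{-m}X_{j+1}s(X_j).$$

Modify it also outside a large ball to make it coercive. Call the result $\bar f$.

*The run.* The first $n$ steps are rejected, and their SR1 updates produce $X_1,\dots,X_n=B$. The iterate and radius are then $((-\kappa)^{-i}\bar x,\tau^{-i})$ with $i=m$.

For any $i\ge1$, the step from this state is a rescaling of the last step in the table, with a relative radius at least as large. It is interior, it has $\rho=1-\kappa$, and its update is skipped. It leads to the state with index $i-1$. After $n+m$ iterations, the iterate is $\bar x$, the radius is $1$, and the matrix is $B$.

Every decision in these iterations is made by a strict inequality. For $(f,x_0)$ near $(\bar f,\bar x_0)$, the state after $n+m$ iterations therefore satisfies the hypotheses of Lemma 4.1.

Finally, replacing $f(x)$ by $\Delta_0^{-2}f(\Delta_0x)$ normalizes the initial radius to $1$, and a linear isometry identifies $(\mathbb R^4,G)$ with the standard space. □

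Lemma 4.1 also shows that a trust-region method with a fixed positive definite model Hessian can be attracted to a nondegenerate saddle point from an open set of initial points.

## 5 Conclusion

For almost every coercive objective function, the Riemannian SR1 trust-region method can converge to a saddle point only by skipping updates while its radius collapses. With the classical safeguard, this happens on an open set of problems. Using the PSB update in place of skipping removes the failure without further evaluations. It gives, almost surely, q-superlinear convergence to a local minimizer together with convergence of the matrices to the Hessian.

The analysis assumes exact subproblem solutions, so it does not cover the truncated CG solver allowed in [HAG15]. It does not cover the limited-memory method of that paper either, and it gives no bound on the time spent near a saddle point. The saddle point of Section 4 becomes ill conditioned as $\nu\to0$. Whether a well-conditioned saddle point can be attracting for small $\nu$ remains open.
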